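# The Memory Threshold of Multiplayer Differential Game Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when multiplayer hybrid games reduce to two-player hybrid games if every player has to commit to one deterministic controller with $k$ memory states before knowing which coalition from a family $C$ will form. Each coalition has its own goal. For every finite set of players and every $C$, an explicit combinatorial threshold $t(C)$ is given. If $k\ge t(C)$, the existence of such controllers is expressible in differential game logic dGL and has a sound and relatively complete proof calculus. If $k<t(C)$, it expresses exactly the existential second-order properties of the reals, and no sound effective calculus is complete even relative to all valid formulas of dGL. A second threshold settles loop-free games. For $n\ge2$ players with win-or-lose goals, it follows that the existence of a $k$-state Nash equilibrium that terminates in a given postcondition reduces to dGL exactly if $n\le k+1$. With memoryless controllers, two players always reduce to dGL and three players are as expressive as any number. In one loop-free three-player game, memoryless controllers exist if and only if the continuum hypothesis holds.

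## 1 Introduction

Cyber-physical systems such as cars, aircraft and robots receive their controllers before they meet each other. The designer of one agent does not know which other agents will cooperate. A single controller therefore has to do its part in every coalition that the agent may end up in.

Butte and Platzer [3] introduced the logic dGL$_3$ for hybrid games with three players and coalitions. They proved that it translates into the two-player logic dGL [13], and they expect further players to add no essential difficulty. In their semantics, the coalition is selected first and its strategy afterwards. The statement that all coalitions in a family $C$ can win thus has the form "for every $c\in C$ there are controllers". A player may use a different controller for each coalition, as though told who its partners are.

This paper studies the opposite order: *there are controllers such that every $c\in C$ wins* whenever its members follow them. Players must now find out during the play who is still cooperating, and they must remember it. Whether two-player reasoning suffices turns out to depend on the number $k$ of memory states of a controller:

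$$
\text{games for the coalitions in } C \text{ reduce to two-player games}
\quad\Longleftrightarrow\quad k\ge t(C).
$$

The threshold $t(C)$ is read off from the way the coalitions overlap. There is nothing in between the two cases: a single missing state already gives all of existential second-order logic over the reals. For memoryless controllers, that is, for state feedback, the expressive power behaves as follows:

$$
\text{two players}\;<\;\text{three players}\;=\;n\text{ players}\qquad(n\ge3).
$$

This proves in a precise sense that three players are both new and sufficient. It is consistent with the reduction in [3], which concerns the other order of quantifiers.

Throughout, games are sequential and of perfect information, and each coalition may have an arbitrary goal. Controllers are deterministic, see the program location and all variables, and may update their memory on every move. No regularity is required of them, although the undecidability result below also holds for semialgebraic controllers. The metatheory is ZFC.

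Section 2 discusses earlier work, and Section 3 recalls hybrid games and the logics involved. Section 4 defines the modality for committed controllers. Section 5 proves the threshold theorem and its consequences. Section 6 decides when a relatively complete calculus exists. Proofs of the lemmas are in the appendix.

## 2 Related Work

**General.** Imperfect information leads to partially ordered quantifiers [13, §2], and these lead to existential second-order logic [6]. Here, that logic arises with perfect information, from bounded memory and overlapping coalitions. Fey [8] gives a statement on zero-sum games that is independent of ZFC. It concerns expected payoffs of mixed strategies, whereas the games here involve no probabilities.

**2-Player Games.** Platzer [13] proves dGL relatively complete, and Abou El Wafa and Platzer [1] show that it is equiexpressive with the differential $\mu$-calculus. Semi-competitive two-player games also reduce to dGL [2]. Colcombet, Fijalkow and Horn [4] characterize the memory needed for a regular safety objective as the width of a partial order. Two of their ideas are used below: naming the elements of an antichain separately at each position, and funneling different histories through one position.

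**3-Player Games.** The game syntax and the translation for a fixed coalition come from dGL$_3$ [3]. On finite graphs, Ummels and Wojtczak [16] show that the constrained existence of positional Nash equilibria is NP-hard for three players with limit-average payoffs.

**n-Player Games.** The closest work is the logic of coalitional goal assignments by Enqvist and Goranko [7]. The modality studied here is their operator, transferred to hybrid games and given a memory bound. For unbounded memory in a propositional setting, they obtain fixpoint characterizations and completeness. The part of Lemma 7 about unbounded memory is a counterpart of those characterizations. They also observe that positional strategies give a different semantics, which they do not pursue.

Main [11] gives upper bounds on the memory of Nash equilibria on infinite graphs, for other objectives and a weaker memory model. Hansen and Sølvsten [9] prove $\exists\mathbb R$-completeness for stationary equilibria of finite games. Laroussinie and Markey [10] use memoryless strategies as labelings of positions to prove undecidability of a satisfiability problem, and that idea reappears here. The contribution of this paper is the exact boundary of definability and axiomatizability for every family of coalitions and every memory bound.

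## 3 Preliminaries

The logic dGL extends first-order real arithmetic by formulas $\langle\alpha\rangle P$, which say that Angel can win the two-player hybrid game $\alpha$ against Demon with goal $P$ [13]. Terms are polynomials with rational coefficients. Formulas contain no uninterpreted predicate symbols unless stated otherwise.

Let $N=\{1,\dots,n\}$ be the set of players. A *coalition* is a nonempty subset of $N$, and a subset is *proper* if it differs from $N$. Following [3], $n$-player hybrid games are given by

$$
\alpha,\beta::= x:=e\;\mid\;\{x'=f(x)\,\&\,Q\}_i\;\mid\;?_iQ\;\mid\;\alpha\cup_i\beta\;\mid\;\alpha;\beta\;\mid\;\alpha^{*i},
$$

where $i\in N$ is the *owner* and $Q$ is a dGL formula. A game is *loop-free* if it contains no repetition. It is a *clock game* if all tests are quantifier-free arithmetic formulas and all differential equations are $x'=\pm1$ without domain constraint.

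The *arena* of a game has one location for each occurrence of an assignment, differential equation, test, choice or repetition. It also has terminal locations $\mathit{end}$ and $\mathit{fail}_i$. A *position* is a location together with values of the finitely many relevant variables. Edges follow the control flow:

- An assignment has one successor. Its owner is immaterial.
- The owner $i$ of a differential equation picks a state reachable along it within $Q$. If $Q$ is false, the play moves to $\mathit{fail}_i$.
- A test $?_iQ$ continues if $Q$ holds and moves to $\mathit{fail}_i$ otherwise.
- The owner of a choice picks a branch. The owner of a repetition decides whether to stop or to play the body and return.

A *play* is a maximal path. It is *blamed on* $i$ if it ends in $\mathit{fail}_i$, or if it is infinite and $i$ owns the outermost repetition visited infinitely often. A set $c$ of players *wins* a play for the goal $G$ if the play reaches $\mathit{end}$ in a state satisfying $G$, or is blamed on a player outside $c$.

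This is a min-parity condition. A repetition at nesting depth $d$ gets priority $2d+1$ if its owner is in $c$, and $2d$ otherwise. All other locations get a larger priority.

Let $\alpha^{-c}$ be the dGL game in which Angel controls the operators owned by $c$ and Demon controls the rest [3]. The arena agrees with the fixpoint semantics of [3, 13].

**Lemma 1 (Operational semantics).** *The formula $\langle\alpha^{-c}\rangle G$ is true in a state iff the players in $c$ have strategies with which $c$ wins every play from that state for $G$.*

Three known results will be used. Parity games have finitely many priorities, arbitrary graphs, and possibly terminal positions with a designated winner.

- **(F1)** Parity games are determined, and each side has one positional strategy that wins from its entire winning region [5, 18].
- **(F2)** If a parity game on tuples of reals is defined by dGL formulas, possibly with parameters, then a dGL formula for its winning region can be computed. Indeed, the region is given by the usual nested fixpoint formula [5, 17], and the differential $\mu$-calculus translates into dGL [1, Thm. 5.5 and §6].
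- **(F3)** The dGL calculus is sound, and it is complete relative to every differentially expressive logic [13, §4]. Such a logic is closed under first-order operations and has an equivalent for every dGL formula, provably so for modalities of a single differential equation.

An *existential second-order* (ESO) formula has the form $\exists A\,\theta(z,A)$. Here $z$ is a tuple of real variables, $A$ ranges over all relations on $\mathbb R$ of some arity, and $\theta$ is first-order over $(\mathbb R,+,\cdot,<,A)$. Several relations can be merged into one, and ESO is closed under $\land$, $\lor$ and first-order quantifiers.

The set $\mathbb N$ is available in both logics. In dGL it is defined by $\langle(x:=x-1)^*\rangle\,x=0$. In ESO it is the only set $A$ that contains $0$, is closed under successor, and satisfies

$$
\forall y\,\bigl(A(y)\to y=0\lor(y\ge1\land A(y-1))\bigr).\tag{1}
$$

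Given $\mathbb N$, first-order formulas can code countable sequences of reals by single reals. The set $\mathrm{Tr}\subseteq\mathbb N$ of codes of true ESO sentences is ESO-definable, by guessing the relation together with its satisfaction predicate. By diagonalization, the complement of $\mathrm{Tr}$ is not ESO-definable.

## 4 Differential Game Logic with Committed Controllers

Fix a nonempty family $C$ of coalitions and a finite memory bound $k\ge1$.

### 4.1 Syntax

One modality is added to dGL.

**Definition 2 (Syntax).** The formulas of $\mathrm{dGL}[C,k]$ are the first-order combinations of dGL formulas and *commitment formulas*

$$\boxdot^k_C(\alpha,G),$$

where $\alpha$ is an $n$-player hybrid game and $G=(G_c)_{c\in C}$ assigns a dGL formula to each coalition. In the *loop-free fragment*, the game $\alpha$ of every commitment formula is loop-free.

### 4.2 Semantics

A controller sees the current position and keeps a bounded record of the past.

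**Definition 3 (Controller).** A *$k$-state controller* for player $i$ has $k$ memory states, one of which is initial, and two functions. The move function maps a memory state and a position owned by $i$ to a successor position. The update function maps a memory state and any edge of the arena to a new memory state.

**Definition 4 (Semantics).** The formula $\boxdot^k_C(\alpha,G)$ is true in a state if there is a $k$-state controller for each player such that the following holds for all $c\in C$: every play from that state in which the members of $c$ follow their controllers is won by $c$ for $G_c$. The same condition with arbitrary strategies is written $\boxdot^\infty_C(\alpha,G)$.

By Lemma 1 and (F1), $\boxdot^k_{\{c\}}(\alpha,G)$ is equivalent to $\langle\alpha^{-c}\rangle G_c$. The box modality of dGL$_3$ takes the conjunction of these formulas over $c\in C$. Commitment is a stronger requirement.

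**Example 5.** Consider a variant of the filling station from [3], with drivers 1 and 3 and attendant 2. Either driver can spill fuel, recorded by $x=1$. Then only the driver $g$ selected by the attendant can be served. With $\mathit{skip}$ denoting an assignment that changes nothing, the game is

$$
x:=0;\ (\mathit{skip}\cup_1x:=1);\ (\mathit{skip}\cup_3x:=1);\ (g:=1\cup_2g:=3).
$$

Coalition $\{1,2\}$ has the goal $x=0\lor g=1$, and $\{2,3\}$ has the goal $x=0\lor g=3$. Each can win separately. Two-state controllers win for both, because the attendant can remember who spilled the fuel. One-state controllers do not, because both coalitions have to cope with the same position with $x=1$.

## 5 Important Properties

Coalitions that share a player must coordinate their strategies, and this need propagates along chains of overlapping coalitions. The relevant units are therefore connected unions of coalitions.

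**Definition 6 (Blocs and thresholds).** A *bloc* is the union of a nonempty subfamily of $C$ whose intersection graph is connected. Let $U_i$ be the set of blocs containing player $i$, ordered by inclusion, and put

$$
w(C)=\max_i\,(\text{size of a largest antichain in }U_i),\qquad s(C)=\max_i|U_i|.
$$

The family $C$ is *flat* if, for all players $l$ and $j$, at most one coalition in $C$ contains $l$ and omits $j$. The *threshold* of $C$ is

$$
t(C)=\begin{cases}w(C)&\text{if $C$ is flat,}\\ s(C)&\text{otherwise.}\end{cases}
$$

| Family $C$ | $w(C)$ | $t(C)$ |
|---|---|---|
| any family, $n\le2$ | $1$ | $1$ |
| pairwise disjoint coalitions | $1$ | $1$ |
| $\{\{1\},\{1,2\}\}$, $n=3$ | $1$ | $2$ |
| $\{\{1,2\},\{2,3\}\}$, $n=3$ | $2$ | $2$ |
| $N$ and all $N\setminus\{j\}$, $n\ge2$ | $n-1$ | $n-1$ |
| all coalitions, $n\ge3$ | $\binom{n-1}{\lfloor (n-1)/2\rfloor}$ | $2^{n-1}$ |

*Table 1: Examples of thresholds.*

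With $s(C)$ states, each player can keep track of the largest bloc around it in which nobody has deviated. Without loops, it does no harm to act for a larger bloc whenever that bloc can still win, so an antichain suffices.

**Lemma 7 (Tracking).** *Suppose that $k\ge s(C)$, or that $\alpha$ is loop-free and $k\ge w(C)$. Then $\boxdot^k_C(\alpha,G)$ is equivalent to $\boxdot^\infty_C(\alpha,G)$, and an equivalent dGL formula can be computed. For loop-free clock games with quantifier-free goals, it can be chosen in first-order real arithmetic.*

In a flat family, a deviation tells every player which of its coalitions is left. The remaining choices concern only countably many positions, and one real quantifier can guess them.

**Lemma 8 (Flat families).** *If $C$ is flat and $k\ge w(C)$, a dGL formula equivalent to $\boxdot^k_C(\alpha,G)$ can be computed.*

The next lemma limits what can happen below the threshold.

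**Lemma 9 (ESO bound).** *For every dGL formula, and for every commitment formula with finite $k$, an equivalent ESO formula can be computed.*

Say that $\boxdot^k_C$ *captures ESO* if, for every ESO formula, an equivalent formula $\boxdot^k_C(\alpha,G)$ with a clock game $\alpha$ and quantifier-free goals can be computed.

The first lower bound lets $k+1$ blocs demand different moves at the same positions. At each such position one bloc has to go without, and these decisions encode an arbitrary relation on the reals.

**Lemma 10 (Too many blocs).** *If some $U_i$ contains $k+1$ proper blocs, then $\boxdot^k_C$ captures ESO. If these blocs form an antichain, loop-free games suffice.*

That construction cannot use the bloc $N$, since it needs an outsider to pose challenges. The second construction uses $N$ only to occupy one memory state at a single position. This forces a player to confuse two nested blocs, and the confusion produces an additional demand. It is needed, for instance, for three players, all coalitions and $k=3$.

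**Lemma 11 (One state short).** *If some $U_i$ consists of $N$ and exactly $k$ proper blocs, one of which strictly contains another, then $\boxdot^k_C$ captures ESO.*

These cases are exhaustive.

**Theorem 12 (Memory threshold).** *Let $C$ be a nonempty family of coalitions of finitely many players, and let $k\ge1$ be finite.*

1. *If $k\ge t(C)$, every formula $\boxdot^k_C(\alpha,G)$ has a computable dGL equivalent.*
2. *If $k<t(C)$, these formulas define exactly the ESO-definable relations on $\mathbb R$, already with clock games and quantifier-free goals. The translations are computable. Some of these formulas have no dGL equivalent.*

*For loop-free games, both statements hold with $w(C)$ in place of $t(C)$.*

*Proof.* Both versions of the first statement follow from Lemmas 7 and 8.

For the second statement, it suffices to show that $\boxdot^k_C$ captures ESO. Lemma 9 gives the converse inclusion. It also shows that $\mathrm{Tr}$ is not dGL-definable, because dGL is closed under negation.

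If $k<w(C)$, some $U_i$ contains an antichain of size $k+1\ge2$. It cannot contain $N$, so Lemma 10 applies with loop-free games. This settles the loop-free case and the flat case.

Now let $C$ be non-flat and $k<s(C)$. If some $U_i$ contains $k+1$ proper blocs, Lemma 10 applies. Otherwise every $U_i$ has at most $k$ proper blocs, and some $U_i$ consists of $N$ and proper blocs $u_1,\dots,u_k$. If two of the $u_a$ are nested, Lemma 11 applies.

So suppose they form an antichain. The union of any two of them is a strictly larger bloc, hence $N$. Every player therefore belongs to at least $k-1$ of them. As $C$ is not flat, there are intersecting $c,d\in C$ with $c\subsetneq c\cup d\ne N$. These are nested proper blocs, so $i\notin c$. In particular, $c$ is none of the $u_a$. For $i'\in c$, the set $U_{i'}$ thus has at least $k$, and so exactly $k$, proper blocs. They include $c$ and $c\cup d$, and Lemma 11 applies to $i'$. ∎

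The case $k=1$ shows what is special about three players.

**Corollary 13 (Two, three and $n$ players).** *Let $C_0=\{\{1,2\},\{2,3\}\}$.*

1. *For at most two players, every commitment formula has a dGL equivalent.*
2. *Every commitment formula, for any finite $n$ and $k$, is equivalent to a formula $\boxdot^1_{C_0}(\alpha,G)$ with a loop-free three-player clock game and quantifier-free goals.*
3. *One formula of the latter form is valid if the continuum hypothesis holds, and unsatisfiable otherwise.*

*Proof.* The first two claims follow from Theorem 12, Table 1 and Lemma 9. For the third, translate the ESO sentence

$$
\exists f\ \forall x\,\forall y\ \exists m\in\mathbb N\ \bigl(f(x,m)=y\lor f(y,m)=x\bigr),
$$

which is a form of Sierpiński's equivalent of the continuum hypothesis [14]. If $\mathbb R$ has a well-order of type $\omega_1$, let $f(x,\cdot)$ enumerate the reals up to and including $x$. If $|\mathbb R|>\aleph_1$ and $f$ is given, take $Y\subseteq\mathbb R$ of size $\aleph_1$. Then any $x\notin f(Y\times\mathbb N)$ and $y\in Y\setminus f(\{x\}\times\mathbb N)$ violate the condition. ∎

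The theorem also applies to selfish players. Give each player $j$ a dGL goal $P_j$. A profile of controllers is a *Nash equilibrium* if no player who loses the resulting play can win by switching alone to an arbitrary strategy.

**Corollary 14 (Nash equilibria).** *Let $n\ge2$. Consider the property that some Nash equilibrium of $k$-state controllers reaches $\mathit{end}$ in a state satisfying a given dGL formula $Q$. If $n\le k+1$, it has a computable dGL equivalent. If $n\ge k+2$, such properties define exactly the ESO-definable relations, already for loop-free clock games.*

*Proof.* Player $j$ loses a play for $P_j$ iff $N\setminus\{j\}$ wins it for $\lnot P_j$. The property is therefore the disjunction, over all sets $L\subseteq N$ of losers, of the formulas $\boxdot^k_{C_L}(\alpha,G)$ with

$$
C_L=\{N\}\cup\{N\setminus\{j\}\mid j\in L\},\qquad G_{N\setminus\{j\}}=\lnot P_j,\qquad G_N=Q\land\bigwedge_{j\notin L}P_j .
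$$

Each $C_L$ is flat with $w(C_L)\le n-1$. Theorem 12 and Lemma 9 give the upper bounds.

Conversely, any formula $\boxdot^k_{C_N}(\alpha,G)$ is the instance with $P_j=\lnot G_{N\setminus\{j\}}$ and $Q=\bigwedge_{c\in C_N}G_c$. Since $w(C_N)=n-1$, Theorem 12 gives the lower bound. ∎

The loop-free threshold is also the boundary of decidability, and the undecidability does not depend on pathological controllers.

**Corollary 15 (Decidability).** *For loop-free clock games with quantifier-free goals, validity of $\boxdot^k_C(\alpha,G)$ is decidable iff $k\ge w(C)$. For $k<w(C)$, it stays undecidable if controllers are restricted to any class containing the semialgebraic ones.*

*Proof.* Decidability follows from Lemma 7 and Tarski's theorem [15]. For an integer polynomial $p$, consider the ESO sentence saying that some $A$ satisfies (1) and contains all coordinates of a root of $p$. It is true iff $p$ has a root in natural numbers, which is undecidable [12]. If it is false, its translation has no winning controllers at all. If it is true, a finite $A$ witnesses it. The Skolem functions in Lemma 19 can then be chosen semialgebraic, and so can the controllers built from them in Lemma 18(a). ∎

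## 6 Proof Calculus

A *calculus* is a recursively enumerable set of axioms and rules with finitely many premises. It is *sound* if it derives only valid formulas from valid formulas.

**Definition 16 (Relative completeness).** A calculus is *complete relative to* a logic $L$ if it derives every valid formula from valid formulas of $L$.

At or above the threshold, write $^\flat$ for the translation of Theorem 12. The calculus consists of the dGL calculus for dGL formulas, first-order reasoning for all formulas, and the axiom

$$
\boxdot^k_C(\alpha,G)\leftrightarrow\bigl(\boxdot^k_C(\alpha,G)\bigr)^\flat .
$$

Below the threshold, no choice of rules can work.

**Theorem 17 (Relative completeness).** *The logic $\mathrm{dGL}[C,k]$ has a sound calculus that is complete relative to dGL iff $k\ge t(C)$. Its loop-free fragment has one iff $k\ge w(C)$. In these cases, the calculus above is sound and complete relative to every logic that is differentially expressive for dGL.*

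*Proof.* Suppose $k$ reaches the threshold. The new axiom is valid by Theorem 12. With it, first-order reasoning proves every formula equivalent to a dGL formula, and (F3) applies.

Suppose $k$ is below the threshold and a sound calculus is complete relative to dGL. By Lemma 9, invalidity of dGL formulas reduces computably to $\mathrm{Tr}$, so it is ESO-definable. A formula is underivable iff each of its finite derivations from dGL formulas uses an invalid one. Underivability is therefore ESO-definable as well.

Theorem 12 computably maps each ESO sentence to a commitment formula that is valid iff the sentence is true. The false sentences are thus exactly those with an underivable translation. This makes the complement of $\mathrm{Tr}$ ESO-definable, a contradiction. ∎

The negative part persists if the dGL formulas used as axioms may contain uninterpreted predicate symbols, since invalidity quantifies these existentially.

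## 7 Conclusion

This paper classified all families of coalitions and all finite memory bounds for deterministic controllers in sequential hybrid games. At or above the threshold, two-player logic expresses the existence of committed controllers and provides a relatively complete calculus. Below it, the problem is as expressive as existential second-order logic over the reals. Three players with state feedback already reach this level.

For verification, the thresholds give a concrete design rule. With three players, four memory states per controller make two-player reasoning sufficient for every family of coalitions, and three states do not. Randomized controllers, simultaneous moves, and the thresholds for goals that are conjunctions of individual goals are left open.

## Appendix

Two immediate properties of blocs are used below.

- **(B1)** The union of two intersecting blocs is a bloc.
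- **(B2)** A bloc $u$ is the union of the coalitions $c\in C$ with $c\subseteq u$. A function that is constant on each of them is constant on $u$.

### A.1 Proof of Lemma 1

For a set $X$ of states, let $\varsigma^c_\alpha(X)$ be Angel's winning region in $\alpha^{-c}$. Induction on $\alpha$ shows that $c$ has a winning strategy for $X$ from every state in $\varsigma^c_\alpha(X)$. Atomic games and choices are immediate. In $\alpha;\beta$, first play $\alpha$ for the goal $\varsigma^c_\beta(X)$, and then play $\beta$ for $X$.

For $\alpha^{*i}$ with $i\in c$, the region is the union of the ordinal stages $Z_\kappa=X\cup\varsigma^c_\alpha(\bigcup_{\lambda<\kappa}Z_\lambda)$. Stop in $X$, and otherwise play the body so as to reach a lower stage. Only finitely many rounds begin, and a round that does not finish is won by induction.

For $i\notin c$, the region $Z$ satisfies $Z=X\cap\varsigma^c_\alpha(Z)$. Play each round for $Z$. A play with infinitely many rounds is blamed on $i$.

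For the converse, the complement of $\varsigma^c_\alpha(X)$ is $\varsigma^{N\setminus c}_\alpha(X^\complement)$ by duality in dGL. No play is won both by $c$ for $X$ and by $N\setminus c$ for $X^\complement$. ∎

### A.2 Proof of Lemma 7

Define a set $W_u$ of positions for each bloc $u$, by induction on inclusion. Let $u$ play against the other players for the goal $\bigwedge_{c\in C,\,c\subseteq u}G_c$. Declare a position immediately lost if it lies outside $W_{u'}$ for some bloc $u'\subsetneq u$. Let $W_u$ be the winning region, and let $\sigma_u$ be a positional winning strategy on it. Then $W_u\subseteq W_{u'}$ whenever $u'\subseteq u$. By (B2), $u$ wins a play of the original arena for this goal iff every $c\in C$ with $c\subseteq u$ wins it.

Each $W_u$ is dGL-definable by (F2). For loop-free clock games with quantifier-free goals, backward induction over the locations gives first-order definitions. It remains to show that both modalities hold iff the initial position lies in every $W_u$.

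*Necessity.* Suppose a profile of arbitrary strategies wins from $v$ for all $c\subseteq u$. Induction on $u$ shows $v\in W_u$. After any history in which the members of $u$ follow the profile, the continuation strategies still win for all $c\subseteq u$, because winning is independent of finite prefixes. By induction, the current position lies in $W_{u'}$ for every bloc $u'\subsetneq u$. So these strategies win the game defining $W_u$.

*Sufficiency with $s(C)$ states.* Players in no coalition act arbitrarily. Every other player $l$ stores a bloc $u\in U_l$, initially the largest one, and moves according to $\sigma_u$. When some $j\in u$ departs from $\sigma_u$, player $l$ replaces $u$ by the largest bloc of $U_l$ inside $u\setminus\{j\}$, if there is one.

Let the members of $c$ follow these controllers. The invariant is that they all store the same bloc $u\supseteq c$ and that the position lies in $W_u$. It holds initially by (B1). Moves according to $\sigma_u$ and moves of players outside $u$ preserve it. If $j\in u$ departs from $\sigma_u$, then $j\notin c$. By (B1), all members of $c$ switch to the same bloc $u'\supseteq c$. The old position lies in $W_u\subseteq W_{u'}$ and $j\notin u'$, so the new position lies in $W_{u'}$.

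The stored bloc changes only finitely often. After the last change the play follows $\sigma_u$ from $W_u$. It is therefore won by $u$, and hence by $c$.

*Sufficiency with $w(C)$ states.* Let $\alpha$ be loop-free. After each update on an edge into $v'$, enlarge the stored bloc to a maximal bloc $u$ with $v'\in W_u$. All players use one fixed rule for this, depending only on the stored bloc and $v'$. The invariant is preserved. Since all plays are finite, the invariant at the last position shows that $c$ wins.

The maximal blocs $u\in U_l$ with $v\in W_u$ form an antichain. Number them separately for each position $v$, and let $l$ store only the number. The update function sees both ends of an edge, so it can decode and re-encode this number. Values not specified by these rules do not occur under the invariant and are chosen arbitrarily. ∎

### A.3 Proof of Lemma 8

By flatness, the proper coalitions of $C$ containing a given player form an antichain. So there are at most $k$ of them.

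A *core* consists of a countable set $B$ of positions containing the initial position, and of partial $k$-state controllers for all players. These specify an initial memory state, moves from positions of $B$ into $B$, and updates on edges within $B$.

For a core and $c\in C$, define a parity game $\mathcal K_c$ between $c$ and the other players. It has the *plain* positions of the arena and *annotated* positions $(v,\mu)$, where $v\in B$ and $\mu\in\{1,\dots,k\}^c$.

- At a plain position outside $B$, play proceeds as in the arena.
- At a plain position $v\in B$, the coalition chooses $\mu$ and moves to $(v,\mu)$.
- At $(v,\mu)$, a member of $c$ must move as the core prescribes, and any other owner may choose any successor. A successor in $B$ is annotated with the memory states updated by the core. A successor outside $B$ is plain.

Priorities and terminal outcomes are inherited from the arena. Play starts at the initial position, annotated with the initial memory states.

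The claim is that $\boxdot^k_C(\alpha,G)$ holds iff there is a core such that every $c\in C$ wins $\mathcal K_c$.

Given winning controllers, close the initial position under their moves in all memory states. The resulting set $B$ is countable, and restriction gives a core. Coalition $c$ wins $\mathcal K_c$ by following the original controllers and choosing their actual memory states whenever play re-enters $B$.

Conversely, take a core and positional winning strategies $\rho_c$ for the games $\mathcal K_c$. Within $B$, player $l$ follows the core. Outside $B$, its memory names a proper coalition $c\ni l$, and it moves according to $\rho_c$. It keeps that name until play re-enters $B$, when it adopts its component of the annotation chosen by $\rho_c$. When a player $j$ moves out of $B$, player $l$ stores the unique coalition that contains $l$ and omits $j$, if there is one. All remaining values are arbitrary.

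Suppose the members of $c$ follow these controllers. They never move from $B$ to its complement, so every exit is made by some $j\notin c$. By flatness, every member then stores $c$. The play therefore corresponds to a play of $\mathcal K_c$ that follows $\rho_c$, and $c$ wins. For $c=N$, the play never leaves $B$ and the same conclusion holds. This proves the claim.

A core is given by a sequence of positions and finitely many tables of natural numbers, so one real $r$ codes it. Being a core and the games $\mathcal K_c$ are dGL-definable with the parameter $r$. Apply (F2) and quantify $r$ existentially. ∎

### A.4 Proof of Lemma 9

First treat tests, domain constraints and goals as given relations. Controllers are functions on tuples of reals. Plays are countable sequences of positions, and solutions of differential equations are continuous, so both are coded by reals. Given $\mathbb N$, it is thus a first-order statement that the controllers are legal and win all required plays. Hence $\boxdot^k_C(\alpha,G)$ is ESO in the given relations.

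Suppose each such relation $P$ and its complement have ESO definitions. Then $P$ can be guessed as a relation $Y$ and checked by

$$\forall x\,\bigl((Y(x)\land P(x))\lor(\lnot Y(x)\land\lnot P(x))\bigr),$$

which is again ESO.

It remains to show by induction that every dGL formula and its negation are ESO. Only modalities need an argument. Given $\langle\beta\rangle P$, form a two-player game $\alpha$ by removing the dual operators from $\beta$. Each remaining operator goes to player 1 if it was under an even number of duals, and to player 2 otherwise. By Lemma 1 and (F1), the formula is equivalent to $\boxdot^1_{\{\{1\}\}}(\alpha,P)$, and its negation to $\boxdot^1_{\{\{2\}\}}(\alpha,\lnot P)$. The preceding argument applies to both. ∎

### A.5 Challenge Games

The lower bounds use an intermediate kind of game. Fix players $i$ and $j$, possibly equal.

A *challenge game* with parameters $z$ is a graph on tuples of reals. It has Prover nodes, Challenger nodes and terminals, and every nonterminal node has a successor. It comes with the following data:

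- a nonterminal start node, given by terms in $z$, and a set of *marked* nodes;
- a label $L\subseteq N$ on every terminal;
- a label $L$ with $i\in L\subseteq N$ on every edge leaving a Challenger node. Exactly one edge at each such node has label $N$. It is called the *default*.

The graph and these data are defined by quantifier-free formulas. The game is *layered* if its nonterminal nodes have depths in some range $0,\dots,r-1$, where the start has depth $0$ and each edge between nonterminal nodes increases the depth by one.

For $u\subseteq N$, a *$u$-play* is a maximal path from the start whose Challenger edges all have labels containing $u$. An infinite play is blamed on $j$ if it visits marked nodes infinitely often, and on $i$ otherwise. A Prover strategy *serves* $u$ if every $u$-play consistent with it ends in a terminal whose label contains $u$, or is blamed on a player outside $u$. Strategies with $k$ states are as in Definition 3.

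**Lemma 18 (Simulation).** *From a challenge game one can compute a clock game $\alpha$, loop-free in the layered case, and quantifier-free goals $G$ such that for all values of $z$:*

*(a) If a $k$-state Prover strategy serves every $c\in C$, then $\boxdot^k_C(\alpha,G)$ holds.*

*(b) If $\boxdot^k_C(\alpha,G)$ holds, then a $k$-state Prover strategy $\tau$ serves every proper bloc in $U_i$. If $N$ is a bloc, there is moreover a path from the start to a terminal labeled $N$, each of whose Prover edges is selected by $\tau$ in some memory state.*

*Proof.* The tuple $x$ holds the current node and $y$ a proposed successor. There are also votes $e=(e_l)_{l\in N}$ and flags $h$ and $f$. Let $y:=*_l$ abbreviate $\{y'=1\}_l;\{y'=-1\}_l$ for each coordinate of $y$. Conditionals and loops are defined by

$$
\begin{aligned}
\text{if }P\text{ then }\beta\text{ else }\gamma&\equiv(?_iP;\beta)\cup_i(?_i\lnot P;\gamma),\\
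\text{while}_l\ P\ \{\beta\}&\equiv(?_lP;\beta)^{*l};\,?_l\lnot P .
\end{aligned}
$$

A missing else-branch is $\mathit{skip}$. Let $\mathit{Edge}$ define the edges, and let $\mathit{Edge}_L$ define the Challenger edges labeled $L$. Let $\mathit{run}$ say that $h=0$ and $x$ is nonterminal. Put

$$
\begin{aligned}
\mathit{vote}&\equiv\text{for each }l\ne i\text{ in turn: }\ \mathit{skip}\cup_l e_l:=1,\\
\mathit{veto}&\equiv\text{for each }l\ne i\text{ in turn: }\ \mathit{skip}\cup_l(e_l:=1;\,h:=1),\\
\mathit{prove}&\equiv y:=*_i;\ ?_i\mathit{Edge}(x,y);\ \mathit{veto},\\
\mathit{challenge}&\equiv\mathit{vote};\ \mathit{veto};\ \text{if }h=0\text{ then }\bigl(y:=*_{p};\ ?_{p}\mathit{Edge}_L(x,y)\bigr),\\
\mathit{advance}&\equiv\text{if }h=0\text{ then }(x:=y;\ y:=0;\ e:=0),\\
\mathit{step}&\equiv\text{if }\mathit{run}\text{ then }\bigl((\text{if }x\text{ is a Prover node then }\mathit{prove}\text{ else }\mathit{challenge});\ \mathit{advance}\bigr).
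\end{aligned}
$$

The last part of $\mathit{challenge}$ is a finite case distinction over $L=\{l\mid e_l=0\}$. Here $p=\min(N\setminus L)$ if $L\ne N$, and $p=i$ otherwise.

The game $\alpha$ first sets $x$ to the start node and $y,e,h,f$ to zero. In the layered case it continues with $r$ copies of $\mathit{step}$. Otherwise it continues with

$$
\text{while}_j\ \mathit{run}\ \bigl\{f:=0;\ \text{while}_i\ (\mathit{run}\land f=0)\ \{\mathit{step};\ \text{if }x\text{ is marked then }f:=1\}\bigr\}.
$$

An infinite play advances infinitely often. It repeats the outer loop infinitely often iff it visits marked nodes infinitely often. So blame agrees in the two games. The goals are

$$
G_c\equiv(h=0\land x\text{ is a terminal whose label contains }c)\ \lor\ \Bigl(h=1\land\bigwedge_{l,l'\in c}e_l=e_{l'}\Bigr).
$$

Note that $e_i$ is always $0$.

*(a)* Every player keeps a copy of Prover's memory and updates it just before $x:=y$, when both nodes are visible. Players resolve their conditionals and loops so that the guards hold, and they skip in $\mathit{vote}$. Player $i$ proposes Prover's move in $\mathit{prove}$, and enters the default when $L=N$. Any other player vetoes exactly if $x$ is a Prover node and $y$ is not Prover's move.

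Let the members of $c$ follow these controllers. None of them fails a test. If $h$ becomes $1$, their votes agree: the members other than $i$ act alike, and none of them vetoes if $i\in c$. If no test fails and $h$ stays $0$, the values of $x$ form a play of the challenge game. Every Prover edge on it was proposed or accepted by a member of $c$, and every Challenger label on it contains $c$. It is thus a $c$-play consistent with the strategy. In all cases $c$ wins.

*(b)* Fix winning controllers. A nonterminal node $x$ is always processed from the same position $\mathrm{pos}(x)$. This is the beginning of the appropriate copy of $\mathit{step}$, with $y,e,h,f$ equal to zero.

For an edge $(x,\hat x)$, *standard behavior* of the players other than $i$ is as follows. They never veto, and they respect their loop guards. In $\mathit{vote}$, exactly those outside the label of the edge vote $1$. If $p\ne i$, player $p$ enters $\hat x$ using a fixed choice of durations.

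The strategy $\tau$ uses the memory states of player $i$. It starts with the state that $i$ has at the first $\mathit{step}$. At a Prover node $x$ in state $m$, it selects the successor that $i$ proposes from $\mathrm{pos}(x)$ in state $m$. On an edge $(x,\hat x)$, it updates $m$ to the state that $i$ has on arriving at $\mathrm{pos}(\hat x)$ when the others behave in the standard way. Values left undefined are arbitrary.

Take a proper bloc $u\in U_i$ and a $u$-play consistent with $\tau$. Let the members of $u$ follow their controllers. Let the outsiders behave in the standard way along the play, except that one of them vetoes if a member of $u$ votes $1$. The resulting play of $\alpha$ is won by all $c\in C$ with $c\subseteq u$. So no member of $u$ fails a test. If a member $l$ voted $1$ or vetoed, the play would end with $h=1$, $e_l=1$ and $e_i=0$. By (B2), some $c\subseteq u$ would lose.

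Since all labels along the $u$-play contain $u$, the members of $u\setminus\{i\}$ therefore behave in the standard way too. By induction, the play of $\alpha$ traces the given $u$-play, with $i$ holding the memory of $\tau$. By (B2), its terminal label contains $u$ or its blame lies outside $u$. So $\tau$ serves $u$.

Finally, let $N$ be a bloc, and let everybody follow their controllers. All coalitions win this play. By (B2), nobody is blamed, $h$ stays $0$, and the terminal reached has label $N$. Each Prover edge on the way was proposed by $i$ from $\mathrm{pos}(x)$ in some memory state. ∎

### A.6 The Query Gadget

Both lower bounds share one component. Write $T_u$ for a terminal labeled $u$. All nodes store the parameters $z$.

**Lemma 19 (Queries).** *Given an ESO formula $\exists A\,\theta(z,A)$ and proper blocs $u_0,\dots,u_k\in U_i$, not necessarily distinct, one can compute a part of a challenge game with entries $E_0,\dots,E_k$, exits $R_0,\dots,R_k$ and the terminal $T_\emptyset$. It is layered, with all entries at one depth and all exits at one depth, and it has these properties:*

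*(a) If the formula is true, a $k$-state Prover strategy leads from each $E_a$ to $R_a$, whatever its memory state on entry.*

*(b) If the formula is false, then for every $k$-state Prover strategy there is an index $a$ as follows. From $E_a$, in any memory state, Challenger can reach $T_\emptyset$ or some $R_b$ with $b\ne a$, using only labels that contain $u_a$.*

*Proof.* Let $A$ have arity $d$. A *query* is a pair $q=(r,\varepsilon)\in\mathbb R^d\times\{0,1\}$. Write $\theta$ in prenex form with prefix $\mathsf Q\bar x$ and clauses $K_1,\dots,K_m$. Obtain $K_g^*$ from $K_g$ by replacing each literal $A(\bar t)$ by $r=\bar t\land\varepsilon=1$, and each literal $\lnot A(\bar t)$ by $r=\bar t\land\varepsilon=0$. For a set $X$ of queries, define

$$
\begin{aligned}
\varphi_0(X)&\equiv\mathsf Q\bar x\ \forall y\ \exists q\ \Bigl(X(q)\land\bigwedge_{g=1}^m(y=g\to K_g^*)\Bigr),\\
\varphi_1(X)&\equiv\forall r\ \exists\varepsilon\ X(r,\varepsilon),\\
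\varphi_a(X)&\equiv\forall q\ X(q)\qquad(2\le a\le k).
\end{aligned}
$$

The formula $\varphi_0$ is monotone in $X$. If $X$ is the graph of the characteristic function of $A$, it is equivalent to $\theta(z,A)$.

Consequently, $\exists A\,\theta$ holds iff there are sets $X_0,\dots,X_k$ with empty intersection such that every $\varphi_a(X_a)$ holds. Indeed, given $A$, take its graph as $X_0$, the complement as $X_1$, and all queries as the other sets. Conversely, $X_2,\dots,X_k$ contain all queries, so $X_0\cap X_1=\emptyset$. By $\varphi_1$, the set $X_0$ never contains both $(r,0)$ and $(r,1)$. It is therefore contained in the graph of a characteristic function, and monotonicity gives $\theta$.

After adding quantifiers, all these formulas have the form

$$
\forall x_1\exists x_2\cdots\exists x_{2p}\ \exists q\ \bigl(\psi_a(z,\bar x,q)\land X(q)\bigr)
$$

with the same $p$ and quantifier-free $\psi_a$.

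From $E_a$, Challenger chooses the universal values and Prover the existential ones. The nodes record $a$ and the values chosen. Challenger's edges have label $u_a$, except that choosing $0$ is the default. Prover then moves to $T_\emptyset$ or to a query $q$ satisfying $\psi_a$. The query node records only $z$ and $q$. From there Prover moves to any exit.

For (a), Prover uses Skolem functions for the formulas $\varphi_a(X_a)$, which needs no memory. On the edge into the query, Prover stores $\max(a,1)\in\{1,\dots,k\}$. As $X_0$ and $X_1$ are disjoint, this state and the query determine $a$.

For (b), let $X_a$ be the set of queries at which the strategy selects $R_a$ in some memory state. There are only $k$ states, so these $k+1$ sets have empty intersection. Hence some $\varphi_a(X_a)$ is false. By refuting it, Challenger reaches $T_\emptyset$ or a query outside $X_a$. ∎

### A.7 Proof of Lemma 10

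Use the gadget with distinct proper blocs $u_0,\dots,u_k\in U_i$. Take $j=i$ and mark no nodes. The start and the exits are Challenger nodes:

- The start has a default to $T_N$ and an edge labeled $u_a$ to each $E_a$.
- $R_b$ has a default to $T_{u_b}$ and an edge labeled $u_a$ to $E_a$ whenever $u_a\subsetneq u_b$.

For an antichain, this game is layered.

If the ESO formula is true, Prover uses Lemma 19(a). A $c$-play enters $E_a$ only if $c\subseteq u_a$, and the blocs entered decrease strictly. So the play ends in a terminal whose label contains $c$, and Lemma 18(a) applies.

If the formula is false, take any $k$-state strategy and the index $a$ from Lemma 19(b). Challenger enters $E_a$ and reaches $T_\emptyset$ or some $R_b$ with $b\ne a$. If $u_a\not\subseteq u_b$, Challenger takes the default. Otherwise Challenger returns to $E_a$ and repeats. This $u_a$-play ends in a terminal whose label does not contain $u_a$, or it is blamed on $i$. No $k$-state strategy serves all the $u_a$, so the commitment formula is false by Lemma 18(b). ∎

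### A.8 Proof of Lemma 11

Number the proper blocs of $U_i$ as $u_1,\dots,u_k$ so that $u_1$ is maximal among them and $u_2$ is maximal among those strictly contained in $u_1$. Choose $j\in u_1\setminus u_2$. Put $u_0=u_1$ and $u_*=N$. Let

$$I=\{*,1,\dots,k\}\setminus\{2\},$$

which has $k$ elements. Write $\bar a=1$ for $a=2$, and $\bar a=a$ for $a\in I$.

Use the gadget for $u_0,\dots,u_k$, and mark only the node $E_1$. Add Prover nodes $D_*,D_1,\dots,D_k$, each with the single successor $H$. At $H$, Prover chooses a node $S_b$ with $b\in I$. The Challenger nodes outside the gadget's interior are listed in Table 2, where $a$ ranges over $1,\dots,k$.

| Node | Default | Other edges |
|---|---|---|
| start | $D_*$ | to every $E_a$, labeled $u_a$ |
| $S_b$ | $T_{u_b}$ | to $D_a$, labeled $u_a$, if $u_a\subsetneq u_b$ and $(b,a)\ne(1,2)$ |
| $R_b$ | $T_{u_b}$ | to $E_a$, labeled $u_a$, if $u_a\subseteq u_b$ and $a\ne b$ |

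*Table 2: Challenger nodes for Lemma 11.*

There are two further edges: $S_1\to E_0$ with label $u_1$, and $R_1\to D_2$ with label $u_2$.

**Suppose the ESO formula is true.** Prover uses Lemma 19(a) in the gadget. On the edge $D_a\to H$, Prover stores $\bar a$ and then selects $S_{\bar a}$. This uses $k$ states.

Consider a consistent $c$-play. By induction, it visits a node $D_a$, $S_a$, $E_a$ or $R_a$ only if $c\subseteq u_a$. So if it ends, its terminal label contains $c$.

Suppose the play is infinite, and consider its sequence of $S$-nodes and $R$-nodes. It cannot eventually consist of $R$-nodes only. Such a tail does not re-enter $R_0$, and from every other $R$-node the bloc decreases strictly.

Nor can it eventually consist of $S$-nodes only. A step between $S$-nodes strictly decreases the bloc unless it passes through $D_2$, in which case it leads to $S_1$. So there would be infinitely many passages through $D_2$. The second one would start at some $S_b$ with $u_2\subsetneq u_b\subsetneq u_1$, contrary to the choice of $u_2$.

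The play therefore takes the edge $R_1\to D_2$ infinitely often, which implies $c\subseteq u_2$. Under this strategy, $R_1$ is reached only from the marked node $E_1$. So the play is blamed on $j\notin c$. Thus the strategy serves every $c\in C$, and Lemma 18(a) applies.

**Suppose the commitment formula is true.** Let $\tau$ be given by Lemma 18(b).

*Claim.* Let $1\le a\le k$. Every prefix of a $u_a$-play that is consistent with $\tau$ and ends at $H$ can be extended, without marked nodes, to such a prefix at which $\tau$ selects $S_{\bar a}$.

To see this, suppose $\tau$ selects $S_b$ with $b\ne\bar a$. Since $\tau$ serves $u_a$, the default shows $u_a\subseteq u_b$. Moreover $b\ne a$ and $(b,a)\ne(1,2)$, so Challenger can return to $H$ through $D_a$. This cannot continue forever, because the play would be blamed on $i\in u_a$. The claim follows.

By the claim, $\tau$ selects every $S_b$ with $b\in I\setminus\{*\}$ in some memory state. It also selects $S_*$ in some state, by the last part of Lemma 18(b), since $T_N$ is reachable only through $S_*$. These are $k$ choices for $k$ states. Hence *exactly one* memory state $m^\circ$ selects $S_1$.

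Now assume that the ESO formula is false, and let $a$ be the index from Lemma 19(b).

If $a\ge1$, Challenger enters $E_a$ from the start and reaches $T_\emptyset$ or some $R_b$ with $b\ne a$. Challenger then takes the default if $u_a\not\subseteq u_b$, and otherwise returns to $E_a$ and repeats. An infinite play of this kind is blamed on $i$ if $a\ne1$, and on $j\in u_1$ if $a=1$. In every case $\tau$ fails to serve $u_a$, a contradiction.

So $a=0$. By the claim, some consistent prefix of a $u_1$-play reaches $H$ in state $m^\circ$. It continues to $S_1$, and Challenger moves to $E_0$ and uses Lemma 19(b). All labels so far contain $u_1$. Since $\tau$ serves $u_1$, the path cannot end in $T_\emptyset$. It therefore reaches some $R_b$ with $b\ne0$, and the default there shows $u_1\subseteq u_b$. Maximality of $u_1$ gives $b=1$. Let $\pi$ be this unmarked path from $H$, in state $m^\circ$, to $R_1$.

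As $u_2\subseteq u_1$, the prefix constructed so far is also a prefix of a $u_2$-play. Extend it along $R_1\to D_2\to H$. By the claim for $a=2$, it extends without marked nodes until $\tau$ selects $S_1$. At that moment the memory state is $m^\circ$ again, so $\pi$ can be appended again.

Repeating this gives an infinite $u_2$-play that is consistent with $\tau$ and visits no marked node. It is blamed on $i\in u_2$, although $\tau$ serves $u_2$. This contradiction shows that the ESO formula is true. ∎
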